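\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hd}{\{0,1\}^d}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\err}{\operatorname{err}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Monotone Polynomial Approximation and the\\ Resolvable Fourier Degree
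on the Boolean Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A function on \(\Hd\) with Fourier--Sobolev energy at most \(B\) is
within squared distance \(B/D\) of a polynomial of degree \(D\). We ask whether
the polynomial can be taken monotone when the function is, and show that it
cannot. Although degree \(O(\sqrt d)\) approximates every monotone Boolean
function to fixed accuracy, monotone approximants may need degree
\((1/2-o(1))d\) to reach squared error \(c/\log d\), and degree \(d/\log^3d\) to
go below \(1/9\). Under a fixed budget, their worst-case error is at least of
order \(B/(\sqrt D\log D)\) whenever \(D/d\) stays bounded away from \(1/2\)
from below. Moreover, no error bound tending to zero holds uniformly in the
dimension. It follows that monotone polynomial estimators of resolvable degree
never attain the rate \(B/D^*(d,n)\) in the regular resolution window, and are
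inconsistent in part of it.
\end{abstract}

\section{Introduction}

\subsection*{Context and motivation}

\citet{biau2026} studies regression on \(\Hd\), with uniform design, under the
budget
\[
  I^{(2)}(f)=\sum_{i=1}^d\norm{\Delta_if}_2^2\le B .
\]
Polynomials of degree at most \(D\) form a space of dimension
\(N(d,D)=\sum_{k\le D}\binom dk\), and the resolvable degree \(D^*=D^*(d,n)\) is
the largest \(D\le d\) with \(N(d,D)\le n\). Fitting a polynomial of degree
slightly below \(D^*\) gives a risk of order \(B/D^*\). The bias is controlled
by the Jackson-type inequality
\begin{equation}\label{eq:jackson}
  \min_{\deg p\le D}\norm{f-p}_2^2\le\frac{I^{(2)}(f)}{4(D+1)} .
\end{equation}

The motivating examples of that paper are monotone, but its fitted polynomial
need not be. It may predict that an extra risk factor lowers the risk. The
obvious remedy is to fit the same interaction model under the linear
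constraints \(\Delta_ip(x)\ge0\). This leads to our question.
\begin{quote}
\emph{Does \eqref{eq:jackson} survive when both \(f\) and \(p\) are required to
be monotone? In particular, can a monotone polynomial of resolvable degree
attain the rate \(B/D^*\)?}
\end{quote}
There are reasons to expect so. On an interval, the first-order Jackson theorem
holds with the constraint \citep{lorentz1968,devore1977}. On the cube, the noise
operator preserves monotonicity and makes the Fourier tail exponentially small.
Nevertheless, both answers are negative.

\subsection*{Two obstructions}

The first obstruction is a comparison principle. Suppose that a rare
configuration becomes statistically invisible once about \(\sqrt d\) random
coordinates are switched on, and also once as many are switched off. The average
of a monotone function over that configuration is then trapped between two
typical averages. A monotone polynomial with bounded \(L^2\) norm is therefore
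bounded, on average, over many sets of extremely small measure. Approximation
in \(L^2\) inherits the difficulty of approximation in the uniform norm.

The second obstruction is algebraic. A nonnegative polynomial with a nonzero
linear term must have terms of higher degree. A term that is added to keep
\(\Delta_ip\) nonnegative also appears in other derivatives, where it may act as
a new linear term. If \(p\) is correlated with a random quadratic form, this
process cannot stop at a bounded degree.

\subsection*{Contributions and relation to the literature}

Every monotone Boolean function satisfies \(I^{(2)}(f)\le\sqrt d\), so degree
\(\sqrt d/\epsilon\) suffices for squared error \(\epsilon\). This is the
theorem of \citet{bshouty1996}. Theorem~\ref{thm:boolean} shows that its
shape-preserving version requires degree linear in \(d\) at accuracy
\(c/\log d\). The bound is within a factor \(2+o(1)\) of the degree that
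represents every function exactly. Theorem~\ref{thm:window} transfers this to a
fixed budget, and Theorem~\ref{thm:dimension} excludes every dimension-free
substitute for \eqref{eq:jackson}. We know of no earlier lower bound on the cube
that separates the degree of monotone \(L^2\) approximation from the
unconstrained degree.

The closest positive results produce polynomials that satisfy a shape
constraint only approximately. \citet{lange2023} find a nearly monotone
polynomial and correct it to a monotone function, which need not have low
degree. \citet{lange2026} follow a similar plan for Lipschitz functions. Our
theorems show that, for monotonicity, no correction can preserve the degree.
\citet{curmei2020} study exactly constrained polynomial regression on a box.
\citet{ivanisvili2024} study Jackson's inequality on the cube in the uniform
norm, without a shape constraint.

Several tools are borrowed. Our Boolean function is a variant of the random
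disjunctive normal form of \citet{talagrand1996}. The use of Markov's inequality
goes back to \citet{nisan1994}. The signed measure of Lemma~\ref{lem:dual}
adapts \citet{spalek2008} and \citet{bun2020}, and its two-level use follows the
latter authors' lower bound for \(k\)-distinctness. Amplification by recursive
majority comes from \citet{odonnell2004}, and characters indexed by trees are
familiar from the analysis of message passing \citep{jones2024}. What we add are
the two obstructions above, which connect these tools to monotone approximation.

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:relax} records
what is possible when either requirement is relaxed. The theorems are stated in
Section~\ref{sec:main} and discussed in Section~\ref{sec:discussion}. The longer
proofs are in the Appendix.

\section{Statistical model and Fourier notation}\label{sec:model}

\subsection*{Model, risk, and Fourier basis}

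We observe \(Y_j=f(X_j)+\varepsilon_j\), \(1\le j\le n\). The \(X_j\) are
independent with the uniform law \(\mu\) on \(\Hd\), and the errors are
independent, centered and sub-Gaussian with a fixed parameter. The risk is
\(R(\wh f,f)=\E\norm{\wh f-f}_2^2\), the norm being that of \(L^2(\mu)\).

We identify \(x\in\Hd\) with the set of its nonzero coordinates. Put
\(\xi_i=2x_i-1\), \(\chi_S=\prod_{i\in S}\xi_i\) and
\(\wh f(S)=\ip f{\chi_S}\). With \(\Delta_if(x)=f(x^{i\to1})-f(x^{i\to0})\), one
has \(I^{(2)}(f)=4\sum_S|S|\wh f(S)^2\). A function is monotone if all its
derivatives \(\Delta_if\) are nonnegative, and
\[
  \cM_{d,B}=\{f:\Hd\to[0,1]:\ f\text{ is monotone},\ I^{(2)}(f)\le B\}.
\]
The \emph{regular resolution window} of \citet{biau2026} is the regime in which
\(B\) is fixed, \(D^*\to\infty\), and \(d\ge\kappa(D^*+1)\) for a fixed
\(\kappa>2\). Logarithms are natural unless indicated, and \(c,C\) are positive
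universal constants that may change from line to line.

\subsection*{The cone of monotone polynomials}

Let \(\cC_{d,D}\) be the set of real-valued monotone functions of degree at most
\(D\) on \(\Hd\). No condition is imposed on their range. Define
\[
  \err_D(f)=\min_{p\in\cC_{d,D}}\norm{f-p}_2^2,
  \qquad
  \cA(d,D,B)=\sup_{f\in\cM_{d,B}}\err_D(f).
\]
Any estimator with values in \(\cC_{d,D}\) has worst-case risk at least
\(\cA(d,D,B)\) over \(\cM_{d,B}\).

The set \(\cC_{d,D}\) is a closed convex cone containing all constants. If \(p\)
is the projection of \(f\) onto it and \(u=f-p\), then
\begin{equation}\label{eq:cone}
  \norm p_2\le\norm f_2,\qquad \E u=0,\qquad
  \ip uf=\norm u_2^2,\qquad \ip uq\le0\quad(q\in\cC_{d,D}).
\end{equation}
Fixing or averaging coordinates preserves monotonicity and does not raise the
degree. In particular, \(\err_D(f)\) is unchanged when unused coordinates are
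added.

\section{Relaxing one of the two requirements}\label{sec:relax}

Monotonicity alone costs nothing: projecting any estimator onto the convex set
of monotone functions cannot increase its loss. Low degree is also compatible
with monotonicity along most edges. The following statement uses smoothing and
truncation, as \citet{lange2026} do in the Lipschitz case.

\begin{proposition}[Monotonicity along most edges]\label{prop:most}
Let \(f\in\cM_{d,B}\), \(D\ge1\) and \(0<\delta<1\). There is a polynomial \(p\)
of degree at most \(D\) such that
\[
  \norm{f-p}_2^2\le CB\,\frac{\log(eD/\delta)}{D}
  \qquad\text{and}\qquad
  \max_i\mu\{\Delta_ip<0\}\le\delta .
\]
\end{proposition}

The lower bounds below are thus caused by a very small fraction of the
constraints.

\section{Main results}\label{sec:main}

\subsection{Monotone Boolean functions}

\begin{theorem}[Linear degree is necessary]\label{thm:boolean}
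The following hold for all sufficiently large \(d\).
\begin{enumerate}[label=(\roman*)]
\item There is a monotone \(f:\Hd\to\{0,1\}\) such that
\[
  \err_D(f)\ge\frac{c}{\log d}\qquad\text{for all }D\le\frac d2-d^{9/10}.
\]
\item There is a monotone \(f:\Hd\to\{0,1\}\) such that
\[
  \err_D(f)\ge\frac19\qquad\text{for all }D\le\frac{d}{\log^3d}.
\]
\end{enumerate}
\end{theorem}

Without the constraint, \eqref{eq:jackson} gives smaller errors at degrees
\(O(\sqrt d\log d)\) and \(O(\sqrt d)\), respectively. Note also that the
constant \(1/2\) already has squared error \(1/4\).

\subsection{Fixed Fourier--Sobolev budgets}

\begin{theorem}[Loss of a square root]\label{thm:window}
Let \(\kappa>2\) and \(B>0\). There is \(D_0=D_0(\kappa,B)\) such that, for all
\(D\ge D_0\) and \(d\ge\kappa D\),
\[
  \cA(d,D,B)\ge\frac{cB}{\sqrt D\,\log D}.
\]
\end{theorem}

This follows by rescaling. Put \(s=\min(d,3D)\), so that \(D\le s/2-s^{9/10}\)
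for large \(D\), and let \(g\) be given by Theorem~\ref{thm:boolean}(i) in
dimension \(s\). Since \(\Delta_ig\) takes values in \(\{0,1\}\), the
Cauchy--Schwarz inequality gives \(I^{(2)}(g)=2\sum_i\wh g(\{i\})\le\sqrt s\).
Once \(\sqrt s\ge B\), the function \(f=B^{1/2}s^{-1/4}g\) belongs to
\(\cM_{d,B}\), and
\begin{equation}\label{eq:rescale}
  \err_D(f)\ge\frac{cB}{\sqrt s\,\log s}.
\end{equation}

When the dimension is much larger than the degree, the error does not decay at
all.

\begin{theorem}[No dimension-free bound]\label{thm:dimension}
For all sufficiently large \(d\) and all \(B>0\),
\[
  \cA(d,D,B)\ge c\min(B,1)
  \qquad\text{whenever }D\le\frac{\log d}{64\log\log d}.
\]
\end{theorem}

\subsection{Consequences for estimation}

We compare these bounds with three results of \citet{biau2026}. In the regular
window, the minimax risk over \(\cM_{d,B}\) is \(O(B/D^*)\). If
\(\log d=(\log n)^b\) with \(0<b<1\), then \(D^*\asymp(\log n)^{1-b}\). In the
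known-support model, where \(d=s\) and
\((1+\varepsilon)\log_2n\le s\le C_0\log_2n\), the minimax risk is of order
\(B/s\).

\begin{corollary}[Monotone polynomial estimators]\label{cor:stat}
Fix \(B>0\), and let \(n\) be sufficiently large.
\begin{enumerate}[label=(\roman*)]
\item In the regular window, every estimator with values in \(\cC_{d,D^*}\) has
worst-case risk at least \(cB/(\sqrt{D^*}\log D^*)\) over \(\cM_{d,B}\).
\item If \(\log d=(\log n)^b\) with \(1/2<b<1\), that risk is at least
\(c\min(B,1)\), although the minimax risk tends to zero.
\item In the known-support model, an estimator with values in \(\cC_{s,D}\) can
attain the minimax rate only if \(D>s/2-s^{9/10}\). The model then has
\(N(s,D)\ge n^{1+\varepsilon-o(1)}\) coefficients.
\end{enumerate}
\end{corollary}

Part (i) is Theorem~\ref{thm:window}. Part (ii) follows from
Theorem~\ref{thm:dimension}, since \(D^*=o(\log d/\log\log d)\) when \(b>1/2\).
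Part (iii) follows from \eqref{eq:rescale}, which holds for every
\(D\le s/2-s^{9/10}\), and from \(N(s,D)=2^{s-o(s)}\) for larger \(D\).

\section{Discussion and connections}\label{sec:discussion}

\paragraph{Scope.}
The lower bounds concern bias, so they do not depend on the noise or on the
fitting procedure. They apply a fortiori to polynomials that are monotone on the
solid cube, or whose monotonicity is certified by sums of squares. They do not
apply to polynomials that are subsequently clipped or passed through a link
function, since these operations raise the degree. The results are asymptotic,
and our proofs require very large dimensions.

\paragraph{What remains open.}
Theorem~\ref{thm:boolean} determines the necessary degree up to a factor
\(2+o(1)\) at accuracy \(c/\log d\), and up to \(\log^3d\) at small fixed
accuracy. We do not know what happens between degrees \(d/2\) and \(d\). For a
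fixed budget we prove only lower bounds, and we do not claim that they give the
exact order of \(\cA(d,D,B)\). In particular, we do not know whether a degree
polylogarithmic in \(d\) suffices for fixed \(B\) and fixed accuracy.

\appendix
\section{Appendix: Main proofs}

\subsection{Proof of Proposition~\ref{prop:most}}

Put \(t=\log(D/\delta)/(2D)\) and \(g=\sum_Se^{-t|S|}\wh f(S)\chi_S\). The
function \(g\) is an average of restrictions of \(f\), hence monotone, and
\(\norm{f-g}_2^2\le tB/4\). Its part \(r\) above degree \(D\) satisfies
\(I^{(2)}(r)\le e^{-2tD}B=B\delta/D\). Set
\[
  p=g-r+\delta^{-1/2}\sum_i\norm{\Delta_ir}_2\,(x_i-\tfrac12).
\]
Then \(\Delta_ip\ge\delta^{-1/2}\norm{\Delta_ir}_2-\Delta_ir\), which is negative
with probability at most \(\delta\) by Chebyshev's inequality. Both \(r\) and
the linear term have squared norm at most \(B/(4D)\). \qed

\subsection{Elementary tools}

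We use two classical inequalities. By Markov's inequality for polynomials, a
polynomial of degree \(q\) bounded by \(1\) on \([0,\Theta]\) has derivative
bounded by \(2q^2/\Theta\) there. By hypercontractivity, a polynomial \(\phi\)
of degree \(r\) in independent uniform signs satisfies
\(\norm\phi_q\le(q-1)^{r/2}\norm\phi_2\) for \(q\ge2\)
\citep[Theorem~9.21]{odonnell2014}.

Let \(\pi_1\) be the Poisson law with mean \(\lambda\), and let
\(\pi=\pi_1^{\otimes L}\). Write \(\pi(h)\), \(\ip gh_\pi\) and \(\norm h_\pi\)
for the integral, inner product and \(L^2\) norm under \(\pi\). Every
\(h\in L^2(\pi)\) has an orthogonal Charlier expansion \(h=\sum_jh^{[j]}\), where
\(h^{[j]}\) is a polynomial of total degree at most \(j\) orthogonal to all
polynomials of lower degree.

\begin{lemma}[Correlated Poisson vectors]\label{lem:poisson}
Let \(0\le\rho\le1\), and let \(U,V,V'\in\N^L\) have independent Poisson
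coordinates with respective means \(\rho\lambda\), \((1-\rho)\lambda\) and
\((1-\rho)\lambda\). Put \(\cS_\rho(h)=\E[h(U+V)h(U+V')]\). Then
\[
  \cS_\rho(h)=\sum_j\rho^j\norm{h^{[j]}}_\pi^2 .
\]
If \(h\ge0\) vanishes outside \(\{0,\ldots,d\}^L\), then
\(\cS_\rho(h)\le e^{L\rho(\lambda+d^2/\lambda)}\,\pi(h)^2\).
\end{lemma}

\begin{proof}
The Charlier polynomials are generated by
\(e_v(z)=\prod_a(1+v_a)^{z_a}e^{-\lambda v_a}\). Comparing coefficients in
\(\E[e_v(U+V)e_{v'}(U+V')]=e^{\rho\lambda\ip v{v'}}\) proves the identity. In one
coordinate, the joint probability of \((z,z')\), divided by
\(\pi_1(z)\pi_1(z')\), equals
\[
  e^{\rho\lambda}\sum_{j\le\min(z,z')}j!\binom zj\binom{z'}j
  \Bigl(\frac\rho\lambda\Bigr)^j(1-\rho)^{z+z'-2j}
  \le e^{\rho\lambda+\rho zz'/\lambda}.
\]
Multiplying over the coordinates proves the inequality.
\end{proof}

\begin{lemma}[A signed measure with light tails]\label{lem:dual}
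Let \(k,u\ge1\) and \(b\ge2k\) be integers. There is a signed measure \(\omega\)
on \(\mathcal T=\{0,\ldots,k\}\cup\{bi^2:1\le i\le u\}\) that annihilates all
polynomials of degree at most \(u\) and satisfies
\[
  \omega(k)=1,\qquad\max_{t<k}|\omega(t)|\le2^k,\qquad
  \sum_{t>k}|\omega(t)|\,e^{t/(2bu)}\le4\,k!\,(2/b)^k .
\]
\end{lemma}

\begin{proof}
Put \(\Pi(t)=\prod_{t'\in\mathcal T\setminus\{t\}}(t-t')\) and
\(\omega(t)=\Pi(k)/\Pi(t)\). This is a multiple of a divided difference of order
\(u+k\), so it annihilates the required polynomials. For \(t\le k\), we have
\(|\Pi(t)|=t!(k-t)!\prod_i(bi^2-t)\). Hence \(|\omega(t)|\le\binom kt\) and
\(|\Pi(k)|\le k!\,b^u(u!)^2\). The identity
\(\prod_{j\in[u]\setminus\{i\}}|i^2-j^2|=(u-i)!(u+i)!/(2i^2)\) gives
\[
  |\Pi(bi^2)|\ge\tfrac12(bi^2/2)^k\,b^u(u-i)!(u+i)! .
\]
Moreover,
\[
  \frac{(u!)^2}{(u-i)!(u+i)!}=\prod_{j=1}^i\Bigl(1-\frac i{u+j}\Bigr)
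  \le e^{-i^2/(2u)} .
\]
Thus \(|\omega(bi^2)|e^{i^2/(2u)}\le2\,k!\,(2/b)^ki^{-2k}\), and we sum over
\(i\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boolean}(i)}

Throughout, \(d\) is large and \(D=\lfloor d/2-d^{9/10}\rfloor\). Set
\[
  k=20,\qquad L=k!\,d^{2k},\qquad \alpha=\frac{100\log d}{\sqrt d}.
\]
Let \(\Xi=(\Xi_{a,T})\), indexed by \(a\in[L]\) and \(T\subseteq[d]\), be
independent Poisson variables with means
\(d^{-2}e^{-\alpha d/2}(e^\alpha-1)^{|T|}\). Define
\[
  K_a(x)=\sum_{T\subseteq x}\Xi_{a,T},\qquad
  F(z)=\one\{\max_az_a\ge k\},\qquad f(x)=F(K(x)).
\]
The random function \(f\) is Boolean and monotone. Let \(p\) be its projection
onto \(\cC_{d,D}\), so that \(\norm p_2\le1\).

Fix an integer \(m\in[d/2,\,d/2+1/(k\alpha)]\), and let \(X\) be uniform on the
layer \(\{|x|=m\}\) and independent of \(\Xi\). We shall prove, uniformly in
\(m\), that
\begin{equation}\label{eq:goal}
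  \delta^2:=\E\bigl(p(X)-f(X)\bigr)^2\ge c .
\end{equation}
These layers have total measure at least \(c/\log d\). Hence \eqref{eq:goal}
gives \(\E\err_D(f)\ge c/\log d\), and some realization of \(f\) has the required
property. We may assume that \(\delta\le1\).

For \(|x|=m\), the vector \(K(x)\) has law \(\pi\) with
\(\lambda=d^{-2}e^{\alpha(m-d/2)}\). Writing \(\varpi=\pi_1(k)\), we have
\[
  d^{-2}\le\lambda\le2d^{-2},\qquad 0.9\le L\varpi\le3 .
\]
For two points \(x,x'\) of the layer, the pair \((K(x),K(x'))\) is distributed as
in Lemma~\ref{lem:poisson}, with \(\rho=e^{-\alpha|x\setminus x'|}\). Call \(h\)
\emph{admissible} if it is nonnegative and vanishes outside
\(\{0,\ldots,d\}^L\). Since \(Ld^2/\lambda\le k!\,d^{44}\), the lemma gives
\begin{equation}\label{eq:hide}
  \cS_\rho(h)\le2\pi(h)^2\qquad\text{for admissible \(h\) and }\rho\le d^{-50}.
\end{equation}
Finally, put \(\psi(z)=\E[p(X)\mid K(X)=z]\). By Jensen's inequality,
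\(\norm{\psi-F}_\pi\le\delta\), and so \(\norm\psi_\pi\le2\).

\medskip
\emph{Step 1: \(\psi\) is close to a polynomial of degree \(\sqrt d\).}
Let \(P=\sum_{j\le\sqrt d}\psi^{[j]}\) and \(g=\psi-P\). Then
\[
  \norm g_\pi^2=\E[p(X)g(K(X))]=\E\sum_{|S|\le D}\wh p(S)\gamma_S,
  \qquad \gamma_S=\E[\chi_S(X)g(K(X))\mid\Xi].
\]
Two points of the layer at Hamming distance \(t\) have
\(\rho^{\sqrt d}=d^{-50t}\), so \(0\le\cS_\rho(g)\le d^{-50t}\norm g_\pi^2\).
Expanding \(\gamma_S^2\) with an independent copy of \(X\) gives
\[
  \E\gamma_S^2\le\norm g_\pi^2\,(1+d^{-50})^d\Big/\binom dm .
\]
By the Cauchy--Schwarz inequality, \(\norm g_\pi^2\le2N(d,D)/\binom dm\).
Hoeffding's inequality gives \(N(d,D)\le2^de^{-2d^{4/5}}\), while
\(\binom dm\ge c2^d/\sqrt d\). Therefore
\begin{equation}\label{eq:degree}
  \norm{\psi-P}_\pi\le e^{-d^{4/5}/2}.
\end{equation}
For admissible \(h\), Lemma~\ref{lem:poisson} and \eqref{eq:hide}, with
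\(\rho=d^{-50}\), also give
\begin{equation}\label{eq:crude}
  |\ip Ph_\pi|\le\norm P_\pi\,\rho^{-\sqrt d/2}\cS_\rho(h)^{1/2}
  \le3d^{25\sqrt d}\,\pi(h).
\end{equation}

\medskip
\emph{Step 2: the comparison principle.}
We claim that, for admissible \(h\) and \(\sqrt d\le H\le d^{4/5}\),
\begin{equation}\label{eq:compare}
  |\ip\psi h_\pi|\le e^{CH^2/d}\bigl(\pi(h)+e^{-H}\norm h_\pi\bigr).
\end{equation}
This is the only place where the monotonicity of \(p\) is used.

By Stirling's formula, the layers \(m+\ell\) with \(H\le\ell\le2H\) have total
measure at least \(e^{-CH^2/d}\). Since \(\norm p_2\le1\), one such \(\ell\)
satisfies \(\E p(Y)^2\le e^{CH^2/d}\) for \(Y\) uniform on the layer \(m+\ell\)
and independent of \(\Xi\). Realize \(X\) by deleting from \(Y\) a uniform subset
\(R\) of size \(\ell\), and put \(\bar h=\E[h(K(X))\mid Y,\Xi]\). As \(h\ge0\)
and \(p(X)\le p(Y)\),
\[
  \ip\psi h_\pi=\E[p(X)h(K(X))]\le\E[p(Y)\bar h]
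  \le e^{CH^2/d}(\E\bar h^2)^{1/2}.
\]
Let \(R'\) be a conditionally independent copy of \(R\). Then
\(\E\bar h^2=\E\cS_\rho(h)\) with \(\rho=e^{-\alpha(\ell-|R\cap R'|)}\). Since
\(|Y|\ge d/3\),
\[
  \PP\{|R\cap R'|\ge\ell/2\}\le2^\ell(3\ell/d)^{\ell/2}\le e^{-2H}.
\]
On this event we use \(\cS_\rho(h)\le\norm h_\pi^2\). Outside it,
\(\rho\le d^{-50}\) and \eqref{eq:hide} applies. Thus
\(\E\bar h^2\le2\pi(h)^2+e^{-2H}\norm h_\pi^2\), which bounds \(\ip\psi h_\pi\)
from above. For the bound from below, take \(Y\) on a layer \(m-\ell\) and obtain
\(X\) by adding a uniform subset \(R\) of its complement. Now \(p(X)\ge p(Y)\),
and the second-moment calculation is unchanged.

\medskip
\emph{Step 3: a family of test distributions.}
Set
\[
  u=\lceil d^{0.2}\rceil,\quad b=\lceil d^{0.04}\rceil,\quad
  \tau=\frac1{2bu}\sim\frac{d^{-0.24}}2,\quad
  q=\lceil d^{0.3}\rceil,\quad\Theta=d^{0.62}.
\]
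The measure \(\omega\) of Lemma~\ref{lem:dual} is supported in
\(\{0,\ldots,d\}\) and satisfies
\begin{equation}\label{eq:tail}
  \Theta\sum_{t>k}|\omega(t)|e^{\tau t}\le Cd^{-0.18}.
\end{equation}
Define \(\nu_1(t)=\pi_1(t)\) for \(1\le t\le k\) and
\(\nu_1(t)=\Theta\varpi|\omega(t)|\) for \(t>k\), and put the remaining mass at
zero. For \(0\le\theta\le\Theta\), let
\[
  \nu_\theta=\nu_1+(\theta-1)\varpi\,\omega .
\]
This measure has total mass one, is nonnegative above \(k\), and has
\(\nu_\theta(k)=\theta\varpi\). For \(t<k\), we have
\(|\nu_\theta(t)-\pi_1(t)|\le C\Theta\varpi\) and \(\pi_1(t)\ge\varpi/\lambda\).
Hence \(\nu_\theta\) is a probability measure, and
\begin{equation}\label{eq:head}
  \sum_{t<k}\frac{\nu_\theta(t)^2}{\pi_1(t)}
  \le2-\sum_{t<k}\pi_1(t)+C\Theta^2\lambda\varpi\le1+3\varpi .
\end{equation}
Let \(h_\theta\) be the density of \(\nu_\theta^{\otimes L}\) with respect to
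\(\pi\), which is admissible. Write \(\E_\theta\) and \(\PP_\theta\) for
expectation and probability under \(\nu_\theta^{\otimes L}\), and define
\[
  \Phi(\theta)=\ip P{h_\theta}_\pi=\E_\theta P(z).
\]
The moments of \(\nu_\theta\) up to order \(u\) do not depend on \(\theta\), and
the others are affine in \(\theta\). A monomial of \(P\) has at most
\(\sqrt d/u\le q\) exponents exceeding \(u\). Thus \(\Phi\) is a polynomial of
degree at most \(q\).

We measure how atypical \(z\) is by \(Z(z)=\sum_az_a\one\{z_a\ge k\}\). For
\(0\le v\le\tau\), \eqref{eq:tail} gives
\begin{equation}\label{eq:mgf}
  \E_\theta e^{vZ}\le\exp\Bigl(L\sum_{t\ge k}\nu_\theta(t)(e^{vt}-1)\Bigr)
  \le2e^{C\theta v}.
\end{equation}
We also have \(\pi_1(t)\ge d^{-4t}\) for \(1\le t\le d\), and
\(\sum_{t\ge k}\nu_\theta(t)^2\le(2\Theta\varpi)^2\le\varpi\). Together with
\eqref{eq:head}, these give \(\pi(h_\theta^2\,d^{-4Z})\le(1+4\varpi)^L\le C\).
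Consequently,
\begin{equation}\label{eq:density}
  \norm{h_\theta\one_{\{Z=j\}}}_\pi\le Cd^{2j}.
\end{equation}

\medskip
\emph{Step 4: \(\Phi\) is almost constant on \([0,1]\).}
Put \(W(j)=\exp(jd^{-0.34})\) for \(j\le d^{0.65}\), and \(W(j)=e^{\tau j/2}\)
otherwise. Note that \(W(j)\le e^{\tau j/2}\) for all \(j\). We claim that,
uniformly in \(\theta\in[0,\Theta]\) and \(E\subseteq\N^L\),
\begin{equation}\label{eq:weighted}
  |\ip P{h_\theta\one_E}_\pi|\le C\,\E_\theta[W(Z)\one_E]+o(1).
\end{equation}
Consider \(h=h_\theta\one_{E\cap\{Z=j\}}\). If \(j>d^{3/4}\), then
\(25\sqrt d\log d\le\tau j/2\), and \eqref{eq:crude} gives
\(|\ip Ph_\pi|\le3W(j)\pi(h)\). If \(j\le d^{3/4}\), take
\(H=\sqrt d+4j\log d\). By \eqref{eq:degree}, \eqref{eq:compare} and
\eqref{eq:density},
\[
  |\ip Ph_\pi|\le e^{CH^2/d}\pi(h)+Ce^{CH^2/d-H/2}+Cd^{2j}e^{-d^{4/5}/2}.
\]
The last two terms add up to at most \(e^{-\sqrt d/5}\). For the first, note that
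\(H^2/d\le2+32j^2(\log d)^2/d\). The quantity \(j(\log d)^2/d\) is
\(o(d^{-0.34})\) for \(j\le d^{0.65}\), and \(o(\tau)\) for \(j\le d^{3/4}\). So
the first term is at most \(CW(j)\pi(h)\). Summing over \(j\) proves
\eqref{eq:weighted}.

By \eqref{eq:mgf}, and since \(q/\Theta\ge d^{-0.32}\),
\[
  \E_\theta W(Z)\le2e^{C\theta d^{-0.34}}+2e^{C\Theta\tau-\tau d^{0.65}/2}
  \le3e^{q\theta/\Theta}.
\]
Taking \(E=\N^L\), we see that \(\Phi(\theta)(1-\theta/\Theta)^q\) is bounded by
\(C\) on \([0,\Theta]\). It has degree at most \(2q\), so by Markov's inequality
its derivative is \(O(q^2/\Theta)=o(1)\). Since \((1-1/\Theta)^q\to1\),
\begin{equation}\label{eq:flat}
  \Phi(1)-\Phi(0)=o(1).
\end{equation}

\medskip
\emph{Step 5: conclusion.}
Let \(\theta\in\{0,1\}\) and \(G=\{\max_az_a\le k\}\). By \eqref{eq:tail},
\(\PP_\theta(G^c)=o(1)\). Hence \eqref{eq:weighted} and \eqref{eq:mgf} give
\[
  |\ip P{h_\theta\one_{G^c}}_\pi|
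  \le C\bigl(\E_\theta e^{\tau Z}\bigr)^{1/2}\,\PP_\theta(G^c)^{1/2}+o(1)=o(1).
\]
By \eqref{eq:head}, \(\norm{h_\theta\one_G}_\pi^2\le(1+4\varpi)^L\le C\). Since
\(\norm{P-F}_\pi\le\delta+o(1)\), we obtain
\[
  |\Phi(\theta)-\E_\theta[F\one_G]|\le C\delta+o(1).
\]
Now \(\E_0[F\one_G]=0\), because \(\nu_0(k)=0\). On the other hand,
\(\E_1[F\one_G]\ge1-(1-\varpi)^L-o(1)\ge1/2\). Comparison with \eqref{eq:flat}
proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:boolean}(ii)}

Put \(D=\lfloor d/\log^3d\rfloor\) and \(s=3D\), and let \(g_0\) be given by part
(i) in dimension \(s\). On \(2s+1\) variables, define
\[
  g(x,y,z)=\operatorname{Maj}\bigl(g_0(x),\,1-g_0(\one-y),\,z\bigr).
\]
This function is monotone with mean \(1/2\), and it equals \(g_0(x)\) for half
of the pairs \((y,z)\). Hence \(\epsilon:=\err_D(g)\ge c/\log d\). Let \(u\) be
the residual of \(g\) in \eqref{eq:cone}.

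Let \(G\) be the recursive majority of three of depth \(j\), where \(j\) is the
least integer for which \(I:=(3/2)^j\ge1/\epsilon\). The generating function of
the Fourier weights of \(2G-1\), by degree, is the \(j\)-th iterate of
\(\rho\mapsto(3\rho+\rho^3)/4\). Its first two derivatives at \(1\) are \(I\) and
\(2I(I-1)\). Therefore
\[
  \sum_a\norm{\Delta_aG}_2^2=I,\qquad
  \sum_{a\ne a'}\norm{\Delta_a\Delta_{a'}G}_2^2\le8I^2 .
\]
Take \(3^j\) disjoint blocks \(x^a\) of \(2s+1\) variables. They fit in \([d]\),
since \(3^j\le I^{2.71}\le C(\log d)^{2.71}\). With \(y_a=g(x^a)\), set
\[
  f=G(y),\qquad U=\sum_au(x^a)\,\Delta_aG(y).
\]
The factor \(\Delta_aG(y)\) is nonnegative and does not depend on \(x^a\).
Conditioning on the other blocks and using \eqref{eq:cone}, we get
\(\ip Up\le0\) for every \(p\in\cC_{d,D}\), as well as
\[
  \ip Uf=\epsilon I,\qquad
  \norm U_2^2=\epsilon I+\epsilon^2\sum_{a\ne a'}\norm{\Delta_a\Delta_{a'}G}_2^2
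  \le9(\epsilon I)^2 .
\]
Thus \(\norm{f-p}_2\ge\ip U{f-p}/\norm U_2\ge1/3\). \qed

\subsection{Proof of Theorem~\ref{thm:dimension}}

Discarding a coordinate if necessary, assume that \(d=2w+1\). Let \(A\) be a
symmetric matrix with zero diagonal and independent uniform signs above the
diagonal, and put
\[
  Q_A=\binom d2^{-1/2}\sum_{i<j}A_{ij}\xi_i\xi_j,\qquad\norm{Q_A}_2=1 .
\]
We show that a monotone function of bounded energy can be correlated with
\(Q_A\), whereas a monotone polynomial of small degree cannot.

\begin{lemma}[A correlated monotone function]\label{lem:correlated}
For large \(d\), there are \(f_A\in\cM_{d,1}\) with \(\E\ip{f_A}{Q_A}\ge c\).
\end{lemma}

\begin{proof}
Define the monotone function
\[
  F_A(x)=\frac1d\max_{U\subseteq x}\sum_{\{i,j\}\subseteq U}A_{ij},
\]
and let \(U=U(A,x)\) be a maximizer. We use the standard bound
\(\E\norm A^2\le Cd\) on the operator norm \citep[Section~4.4]{vershynin2018}.
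Removing \(i\) from \(U\) shows that \(\Delta_iF_A(x)\le|(A\one_U)_i|/d\) for
\(i\in x\). Hence
\[
  I^{(2)}(F_A)=2\int\sum_{i\in x}(\Delta_iF_A(x))^2\,d\mu(x)\le2\norm A^2/d .
\]

In the rest of the proof, expectations are over both \(A\) and \(x\). Let \(V\)
be the part of \(x\) in the first \(w\) coordinates. As a competitor for \(U\),
take \(V\) together with the \(j\in x\setminus V\) for which
\(\sum_{i\in V}A_{ij}>0\). Pairs inside either part contribute zero on average,
and the other pairs contribute at least \(cd^{3/2}\). So
\(\E[dF_A]\ge cd^{3/2}\). Since \(dF_A\le\norm A\,|U|/2\), we get
\(\E|U|^2\ge cd^2\) and \(\E[dF_A]\le Cd^{3/2}\). The number of pairs in \(U\)
with \(A_{ij}=-1\) is \(\frac12\bigl(\binom{|U|}2-dF_A\bigr)\), and therefore has
mean at least \(cd^2\).

Let \(\partial_{ij}F_A\) be half the change in \(F_A\) when \(A_{ij}\) goes from
\(-1\) to \(1\). It is nonnegative, vanishes unless \(\xi_i=\xi_j=1\), and is at
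least \(1/d\) for each pair just counted. Thus
\[
  \E\ip{F_A}{Q_A}=\binom d2^{-1/2}\sum_{i<j}\E\,\partial_{ij}F_A\ge c .
\]

It remains to truncate. The function \(\bar F_A=F_A-\int F_A\,d\mu\) satisfies
\(\E\bar F_A^2\le\E I^{(2)}(F_A)\le C\). For \(M\ge1\), let \(\tilde F_A\) be
\(\bar F_A\) clipped to \([-M,M]\) if \(\norm A^2\le Md\), and zero otherwise.
The two functions differ by at most \(|\bar F_A|\), on an event of probability
at most \(C/M\). As \(\norm{Q_A}_4\le3\), H\"older's inequality shows that the
correlation changes by at most \(CM^{-1/4}\). For a large constant \(M\), the
function \(f_A=(\tilde F_A+M)/(2M)\) has the required properties.
\end{proof}

\begin{proposition}[Monotone polynomials and random quadratic forms]
\label{prop:trees}
Let \(D\ge2\). If \(p_A\in\cC_{d,D}\) and \(\norm{p_A}_2\le1\) for every \(A\),
then
\[
  |\E\ip{p_A}{Q_A}|\le800\,D^3w^{-1/(16D)} .
\]
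\end{proposition}

\begin{proof}
Put \(\eta=20D^3w^{-1/(16D)}\). We may assume that \(\eta<1\), so that
\(w>(20D^3)^{16D}\). Regard \(p\) as a function of \((A,\xi)\), with norms and
expectations taken in both variables. By averaging, we may assume that \(p\) is
invariant under simultaneous permutations of the indices. In particular,
\begin{equation}\label{eq:influence}
  \sqrt w\,\norm{\Delta_1p/2}_2\le\sqrt D .
\end{equation}
For a tree \(T\) with \(r\) edges and vertices in \([d]\), define
\[
  \beta(T)=w^{(r+1)/2}\,
  \E\Bigl[p\prod_{\{i,j\}\in E(T)}A_{ij}\prod_{i\in V(T)}\xi_i\Bigr].
\]
This number depends only on the isomorphism type of \(T\), and vanishes if
\(r\ge D\). By Parseval's identity, \(|\beta|\le1\) for a single vertex. The
correlation to be bounded is at most \(2|\beta|\) for a single edge. It
therefore suffices to show that \(|\beta(T)|<20\eta^r\) for all trees with
\(r\ge1\) edges. Suppose not, and choose a counterexample \(T\) with \(r\)
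maximal.

\emph{A nonnegative test function.}
Fix two leaves of \(T\), and call the other \(r-1\) vertices inner. Let \(T_m\)
consist of \(m\) copies of \(T\) glued at the first leaf, \(T_0\) being a single
vertex. Split \(\{2,\ldots,d\}\) into sets \(I\) and \(J\) of size \(w\). For
\(l\in J\), let \(\iota\) range over the injections of \(V(T)\) that send the
first leaf to \(1\), the second to \(l\), and the inner vertices into \(I\). Set
\[
  \phi_l=w^{-(r-1)/2}\sum_\iota\prod_{\{a,b\}\in E(T)}A_{\iota(a)\iota(b)}
  \prod_{a\text{ inner}}\xi_{\iota(a)},
  \qquad\phi_S=\prod_{l\in S}\phi_l .
\]
Take \(t=-\operatorname{sign}(\beta(T))\,\eta^{-r}\), and let \(G\) be the event
that \(|t\phi_l|\le\sqrt w\) for all \(l\in J\). Both \(G\) and the \(\phi_l\)
depend only on \(A\) and \((\xi_i)_{i\in I}\). Since \(\Delta_1p\ge0\),
\begin{equation}\label{eq:positive}
\begin{split}
  0&\le\sqrt w\,\E\Bigl[p\,\xi_1\one_G\prod_{l\in J}
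     \bigl(1+t\xi_l\phi_l/\sqrt w\bigr)\Bigr]\\
  &=\sum_{m=0}^{D-1}t^m\sqrt w\,\E\Bigl[p\,\xi_1\,w^{-m/2}
     \sum_{S\subseteq J,\,|S|=m}\chi_S\,\phi_S\one_G\Bigr].
\end{split}
\end{equation}
The terms with \(m\ge D\) vanish because \(p\) has degree at most \(D\) in
\(\xi\). If each \(\phi_S\one_G\) is changed by a function \(R_S\) of \(A\) and
\((\xi_i)_{i\in I}\), then, by \eqref{eq:influence} and orthogonality, the
\(m\)-th term changes by at most \(\sqrt D\,|t|^m\max_S\norm{R_S}_2\). We make
two such changes.

\emph{Removing the truncation.}
The polynomial \(\phi_l\) has degree less than \(2r\), and
\(\norm{\phi_l}_2^2\le(r-1)!\). By hypercontractivity,
\(\norm{t\phi_l}_{20D}\le(20D^2/\eta)^r\le w^{1/4}\). Since
\(\one_{G^c}\le\sum_l|t\phi_l/\sqrt w|^{m+8}\) and \(4m+16\le20D\), H\"older's
inequality gives
\[
  \norm{t^m\phi_S\one_{G^c}}_2\le w\cdot w^{(2m+8)/4}\,w^{-(m+8)/2}=w^{-1}.
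\]
Dropping \(\one_G\) thus changes \eqref{eq:positive} by at most
\(D^{3/2}/w\le1/2\).

\emph{Removing overlaps.}
Expand \(\phi_S\) as a sum of characters indexed by tuples
\((\iota_l)_{l\in S}\). A tuple is overlapping if two of its trees share an
inner vertex, which requires \(m,r\ge2\). Characters whose product with
\(\chi_S\) has degree above \(D\) in \(\xi\) contribute nothing to
\eqref{eq:positive}. Let \(R_S\) be the part of \(\phi_S\) coming from the
remaining overlapping tuples. Then \(w^{m(r-1)}\norm{R_S}_2^2\) counts the pairs
\((\iota,\iota')\) of such tuples whose \(2m\) trees cover every edge, and every
vertex of \(I\), an even number of times.

In such a pair, call \(l\) clean if each inner vertex of \(\iota_l\) is covered
exactly twice. The edge of \(\iota_l\) at \(l\) can be shared only with
\(\iota'_l\). If a vertex is covered only by \(\iota_l\) and \(\iota'_l\), then
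all edges of \(\iota_l\) at that vertex belong to \(\iota'_l\) as well. The inner
vertices form a connected set, so for clean \(l\) they are all covered by these
two trees alone. A clean \(l\) therefore contributes \(r\) to the degree in
\(\xi\), counting \(\xi_l\), and at most \(D/r\) indices are clean. Since
\(\iota\) is overlapping, the number of other indices is at least
\[
  \max(1,\,m-D/r)\ge\frac{mr}{2D}.
\]
Each of them gives an incidence with a vertex covered at least four times. There
are \(2m(r-1)\) incidences in all, so the pair uses at most
\(m(r-1)-mr/(8D)\) vertices of \(I\). The number of coincidence patterns is at
most \((2mr)^{2mr}\le(2D^2)^{2mr}\). Hence
\[
  |t|^m\norm{R_S}_2\le\bigl(2D^2w^{-1/(16D)}/\eta\bigr)^{mr}=(10D)^{-mr}.
\]
Dropping the overlapping tuples changes \eqref{eq:positive} by at most
\(\sqrt D\sum_{m\ge2}(10D)^{-m}\le1/2\).

\emph{Conclusion.}
Each remaining tuple forms a copy of \(T_m\). The \(m\)-th term has become
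\(\kappa_mt^m\beta(T_m)\), where
\[
  \kappa_m=w^{-mr}\binom wm\frac{w!}{(w-m(r-1))!}\le\frac1{m!},
  \qquad\kappa_1\ge1-\frac{D^2}w\ge0.9 .
\]
We have \(t\beta(T_1)\le-20\), and the maximality of \(r\) gives
\(|t^m\beta(T_m)|\le20\) for \(m\ge2\). So \eqref{eq:positive} implies
\[
  0\le1-18+20(e-2)+1<0,
\]
a contradiction.
\end{proof}

To complete the proof of Theorem~\ref{thm:dimension}, take
\(D=\lfloor\log d/(64\log\log d)\rfloor\), and let \(p_A\) be the projection of
\(f_A\) onto \(\cC_{d,D}\). Then \(\norm{p_A}_2\le1\), and the bound of
Proposition~\ref{prop:trees} is \(O(1/\log d)\). By
Lemma~\ref{lem:correlated},
\[
  \E\norm{f_A-p_A}_2\ge\E\ip{f_A-p_A}{Q_A}\ge c .
\]
Hence \(\err_D(f_A)\ge c\) for some \(A\). The function
\(\min(\sqrt B,1)f_A\) belongs to \(\cM_{d,B}\) and gives the stated bound. \qed

\end{document}
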